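# An Area Law for the Sample Complexity of Learned Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive conformal prediction (ICP) turns a learned score function into prediction sets whose miscoverage is below $\alpha$ with probability $1-\delta$, provided that the calibration data are withheld from training. PAC-Bayes certificates and several later methods let the same examples serve both purposes, but the limit of such reuse has not been known. We determine this limit in terms of the learning curve. Suppose that a learner given $t$ examples produces sets of the desired size with miscoverage $m_t$. We show that sets of this size can be certified from $N$ examples once the area $\sum_{t<N}\mathrm{kl}_+(m_t\|\alpha)$ reaches $\log(1/\delta)$, and that in the worst case no distribution-free procedure can do so earlier. The resulting sample complexity is exact as $\delta\to0$, uniformly over all learning curves. It is attained by a progressive form of ICP that needs no prior and no knowledge of the curve. If the output must be a single model, the area is replaced by the largest rectangle under the curve, so data splitting is optimal. Consequently, reuse can save a fraction $1/e$ of the data and, in the minimax sense, no more. A version of the law holds at every fixed $\delta\le1/4$. It shows that slowly improving learners need a coverage margin polynomially larger than $N^{-1/2}$.

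## 1 Introduction

A prediction set is useful when it is small and when its coverage can be trusted. Both properties cost data. Small sets require a well-trained score function, and a coverage guarantee requires evidence that training has not overfit. ICP (Vovk et al., 2005) pays the two costs from separate parts of the sample.

Sharma et al. (2023) asked whether one sample can pay both. Their PAC-Bayes certificate allows a randomized score function to be optimized on the calibration set. Up to lower-order terms, it guarantees miscoverage $\alpha$ with confidence $1-\delta$ whenever

$$N\,\mathrm{kl}(\hat\alpha\|\alpha)-\mathrm{KL}(Q\|P)\ \ge\ \log(1/\delta). \tag{1}$$

Here $\hat\alpha$ is the empirical miscoverage, $P$ is a prior and $Q$ is the learned posterior. Their experiments left the question unsettled. The best variant still split the data to train the prior, and it did not overtake a tightly calibrated hold-out method. This might reflect a loose bound, a poor prior, or a limit that applies to every method.

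We identify the limit that applies to every method. Let $m_t$ be the miscoverage that the learner achieves at the desired set size after $t$ examples. The condition that replaces (1) is

$$\sum_{t=0}^{N-1}\mathrm{kl}_+(m_t\|\alpha)\ \ge\ \log(1/\delta), \tag{2}$$

where $\mathrm{kl}_+(p\|q)$ is the Bernoulli divergence $\mathrm{kl}(p\|q)$ if $p<q$, and zero otherwise. Each example contributes the evidence that it provides about a model trained on the preceding examples. In the worst case, nothing more can be extracted from it.

**Contributions:**

1. We prove that (2) gives the minimax sample complexity of learning and certifying prediction sets, with leading constant one, for every learning curve (Theorem 1). The lower bound covers all valid procedures, whatever their computational cost and whether or not they use the given learner.
2. We prove that data splitting is asymptotically minimax optimal when a single model must be returned (Theorem 2). The largest ratio between the two sample complexities tends to $e/(e-1)$ (Corollary 1).
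3. We prove a constant-factor version of the law at fixed confidence (Theorem 3), and obtain the optimal coverage margin for power-law learning curves (Corollary 2).
4. We give an algorithm that is valid in finite samples for every learner (Theorem 4) and attains the law without knowing the curve or the achievable size (Theorem 5).

## 2 Background: Valid Prediction Sets and Learning Curves

Examples $Z_i=(X_i,Y_i)$ are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. For a set-valued predictor $C$, write

$$\mathrm{miss}(C)=\mathbb P\big(Y\notin C(X)\big),\qquad \mathrm{size}(C)=\mathbb E\,|C(X)|,$$

where $|\cdot|$ is a fixed probability measure on $\mathcal Y$. As in Sharma et al. (2023), a randomized predictor is a distribution $Q$ over set-valued predictors, and $\mathrm{miss}(Q)$ and $\mathrm{size}(Q)$ are averages under $Q$. Throughout, $\alpha\in(0,1/2]$, $\delta\in(0,1)$, $L=\log(1/\delta)$, and the target size is $v\in(0,1-\alpha]$.

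A *procedure* maps $N$ examples and independent randomness to a randomized predictor $Q$. It is *valid* if

$$\mathbb P\big(\mathrm{miss}(Q)\ge\alpha\big)\le\delta\qquad\text{for every }\mathcal D. \tag{3}$$

The standard example is split ICP. It trains a score $s$ on part of the data and returns $C(x)=\{y:s(x,y)\le\tau\}$, where $\tau$ is the $(n-k)$-th smallest score among the other $n$ examples. By Vovk (2012, Prop. 2b), for every $p\in(0,1)$,

$$\mathbb P\big(\mathrm{miss}(C)\ge p\big)\le\mathbb P\big(\mathrm{Bin}(n,p)\le k\big)\le e^{-n\,\mathrm{kl}_+(k/n\,\|\,p)}. \tag{4}$$

The first inequality holds because $\mathrm{miss}(C)$ is dominated by the $(k+1)$-th smallest of $n$ uniform variables, and the second is Chernoff's bound. *Binomial calibration* uses the largest $k$ with $\mathbb P(\mathrm{Bin}(n,\alpha)\le k)\le\delta$, and returns $\mathcal Y$ if there is none.

Validity alone is trivial, since a procedure can return $\mathcal Y$. We ask how soon a valid procedure can reach size $v$ when a good learner is available.

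**Definition 1 (Task).** A *learning curve* is a nonincreasing sequence $m=(m_t)_{t\ge0}$ in $[0,1]$ with limit $m_\infty<\alpha$. A *task with curve $m$* consists of a family $\mathcal F$ of distributions, a class of score functions $s_\theta$, and a learner. For each $t$, the learner maps $Z_1,\dots,Z_t$ to a predictor $C_t(x)=\{y:s_{\theta_t}(x,y)\le\tau_t\}$. For every $\mathcal D\in\mathcal F$, with probability at least $0.99$,

$$\mathrm{size}(C_t)\le v\quad\text{and}\quad\mathrm{miss}(C_t)\le m_t\qquad\text{for all }t. \tag{5}$$

**Definition 2 (Sample complexity).** The *success probability* of a procedure on a task is $\inf_{\mathcal D\in\mathcal F}\mathbb P(\mathrm{size}(Q)\le v)$. Let $N^\star(m)$ be the least $N$ such that every task with curve $m$ has a valid procedure that uses $N$ examples and has success probability at least $0.9$. Define $N_1^\star(m)$ in the same way for *single-model* procedures, which return one score $s_\theta$ from the class and one threshold $\tau\le\infty$.

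A procedure may be tailored to the task, but (3) must also hold outside $\mathcal F$. Thus the learning curve is an assumption for efficiency and never for coverage. A single-model procedure may choose $\theta$ at random, in which case (3) applies to the model actually drawn.

## 3 Related Work

**Learning and calibrating on one sample.** Yang and Kuchibhotla (2021), Stutz et al. (2022) and Bai et al. (2022) select or train conformal predictors for efficiency. Sharma et al. (2023) use PAC-Bayes theory to do so without recalibration. Full conformal prediction and jackknife+ need not satisfy (3) (Bian and Barber, 2023), although stability restores a form of it (Liang and Barber, 2025). Cho and Awan (2026) avoid splitting through differential privacy. Rolling conformal prediction (Cheng et al., 2026) calibrates on each example before training on it, and its assumption-free guarantee is at level $2\alpha$. Das et al. (2026) optimize the split ratio, and Wu et al. (2026) compare shared and separate tuning data under a common guarantee. These works analyze particular procedures, whereas we optimize over all valid ones.

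**Progressive validation.** Testing on each example before training on it goes back to Dawid (1984) and Blum et al. (1999), and it underlies online-to-batch conversion (Cesa-Bianchi et al., 2004). Mhammedi et al. (2019) and Wu et al. (2024) use sequentially trained models inside PAC-Bayes bounds. Areas under learning curves are familiar as description lengths (Blier and Ollivier, 2018). Our upper bounds combine progressive validation with testing by betting (Waudby-Smith and Ramdas, 2024), and we claim no novelty for either tool. Our main contribution is to show that the combination cannot be improved.

**Limits of certification.** Langford (2005) and Li and Long (2026) show that certificates for a finite class must, in the worst case, pay the logarithm of its size. The simplest case of our tree construction is an example of this kind. Foong et al. (2021) compare generic PAC-Bayes bounds with test set bounds. Luo and Barber (2024) prove limits on black-box tests of algorithm performance, and Li (2026) studies training and testing trade-offs for time-series validation. Our formulation follows the structure-agnostic viewpoint of Balakrishnan et al. (2023), in which only the learner's accuracy is assumed. To our knowledge, no earlier work gives matching bounds for arbitrary learning curves.

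Our hard instances borrow from superposition coding (Cover, 1972), the generalized random energy model (Derrida, 1985), broadcasting on trees (Evans et al., 2000), and elimination decoding in group testing (Aldridge et al., 2019).

## 4 The Area Law for Learned Conformal Prediction

Put $g_t=\mathrm{kl}_+(m_t\|\alpha)$, which is nondecreasing in $t$. The area under this curve and the largest rectangle under it are

$$A_N=\sum_{t=0}^{N-1}g_t,\qquad R_N=\max_{0\le t<N}(N-t)\,g_t.$$

Let $N_{\rm area}=\min\{N:A_N\ge L\}$ and $N_{\rm rect}=\min\{N:R_N\ge L\}$.

**Theorem 1 (Area law).** *For every $\varepsilon\in(0,1)$ there is $\delta_0>0$, depending only on $\varepsilon$, such that for all $\delta\le\delta_0$, all $\alpha$ and $v$, and every learning curve $m$,*

$$(1-\varepsilon)N_{\rm area}\ \le\ N^\star(m)\ \le\ (1+\varepsilon)N_{\rm area}.$$

*Moreover, if $N\le(1-\varepsilon)N_{\rm area}$, there is a task with curve $m$ on which every valid procedure using $N$ examples has success probability at most $\varepsilon$.*

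All proofs are in Appendix A. The lower bound arranges candidate sets in a tree and plants one leaf. Branching numbers are chosen so that the leaf's ancestors become identifiable at the times prescribed by the curve. We then compare the sample with pure noise, under which every set of size $v$ is invalid. The log-likelihood ratio is at most about $A_N$. If this is below $L$, a procedure that usually returns small sets on the task does so with probability above $\delta$ on noise.

To compare with (1), rewrite the condition $A_N\ge L$ as

$$N\,\mathrm{kl}_+(m_N\|\alpha)-K_N\ \ge\ \log(1/\delta),\qquad K_N=\sum_{t<N}(g_N-g_t).$$

The certificate of Sharma et al. therefore has the right form. The role of $\mathrm{KL}(Q\|P)$ is played by $K_N$, the evidence forgone while the learner is still improving. This term involves no prior or parameter count, and it cannot be removed.

Sharma et al. also asked about certificates for a single draw from the posterior. The next theorem gives their limit.

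**Theorem 2 (Rectangle law).** *Theorem 1 holds for single-model procedures with $N_1^\star$ and $N_{\rm rect}$ in place of $N^\star$ and $N_{\rm area}$. The upper bound is attained by split ICP with binomial calibration.*

**Corollary 1 (The value of data reuse).** *Every curve satisfies $N_{\rm area}\le N_{\rm rect}\le\lceil\frac{e}{e-1}N_{\rm area}\rceil$. For all $\alpha$ and $v$,*

$$\lim_{\delta\to0}\ \sup_m\ \frac{N_1^\star(m)}{N^\star(m)}=\frac e{e-1}.$$

In the minimax sense, then, reuse saves up to $1/e\approx37\%$ of the data, and the saving is lost when a single model is required. We next treat confidence levels that do not tend to one.

**Theorem 3 (Area law at fixed confidence).** *There is a universal constant $c>0$ such that, for all $N$, $\alpha$, $v$, $m$ and $\delta\le1/4$:*

*(a) if $A_N\ge L+5\sqrt L+25$, then $N^\star(m)\le N$;*

*(b) if $A_N+(1-m_\infty/\alpha)\le cL$, then $N^\star(m)>N$.*

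The additive term in (b) is at most one, and it vanishes as $m_\infty$ approaches $\alpha$. Part (b) has no slack in $N$, so it also resolves curves that cross $\alpha$ within the last $o(N)$ examples. Its proof needs a second construction, in which a few true gaps in the support are hidden among many accidental gaps in the sample.

**Scope of the lower bounds.** The hard tasks have $\mathcal Y=[0,1]$ with Lebesgue measure and no covariates. In Theorems 1 and 2 their learners are replicable: two independent samples give the same predictors with probability tending to one as $\delta\to0$. This kind of stability therefore does not evade the law.

The strict form of (3) is not essential. If the constructions are run at a level $\alpha'\in(\alpha,1/2]$ with $v\le1-\alpha'$, every predictor of size below $v(1-\alpha)/(1-\alpha')$ has miscoverage above $\alpha$ on noise. The lower bounds then hold, with $g_t$ computed at $\alpha'$, for these larger sizes and for procedures that only guarantee $\mathrm{miss}(Q)\le\alpha$.

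## 5 Algorithmic Implementation

The upper bounds above may use knowledge of $m$ and $v$. We now remove that requirement.

### 5.1 Guaranteeing coverage by pooling evidence across checkpoints

Fix a number of blocks $J\le N$ and a grid $\mathcal G\subset[0,\alpha)$ of $H\ge1$ nominal levels. Let

$$\rho=J\log H+\Gamma_J(\delta),$$

where $\Gamma_J(\delta)$ is the upper $\delta$-quantile of a sum of $J$ independent standard exponential variables.

> **Algorithm 1: Progressive ICP**
>
> 1. Set $n=\lfloor N/J\rfloor$. For $j=0,\dots,J-1$, let block $j$ be $Z_{jn+1},\dots,Z_{(j+1)n}$.
> 2. Train a score $s_j$ on the first $jn$ examples.
> 3. For each $\hat\alpha\in\mathcal G$, obtain $C_{j,\hat\alpha}$ by thresholding $s_j$ at its $(n-\lfloor n\hat\alpha\rfloor)$-th smallest value on block $j$.
> 4. Call $(\hat\alpha_0,\dots,\hat\alpha_{J-1})\in(\mathcal G\cup\{\alpha\})^J$ *feasible* if $n\sum_j\mathrm{kl}(\hat\alpha_j\|\alpha)\ge\rho$. Its mixture gives $C_{j,\hat\alpha_j}$ weight proportional to $\alpha-\hat\alpha_j$, omitting blocks with $\hat\alpha_j=\alpha$.
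> 5. Return the feasible mixture of smallest size, or $\mathcal Y$ if there is none.

**Theorem 4 (Finite-sample coverage).** *For every learner and every $\mathcal D$, with probability at least $1-\delta$, all feasible mixtures have miscoverage below $\alpha$.*

The guarantee is simultaneous, so step 5 may optimize any data-dependent objective.

### 5.2 Attaining the law without knowing the curve

Given $\varepsilon\in(0,1)$, take $J=\lceil8/\varepsilon\rceil$. Let $\mathcal G$ consist of those solutions $\hat\alpha\in[0,\alpha)$ of

$$n\,\mathrm{kl}(\hat\alpha\|\alpha)=\frac{i\varepsilon L}{8J},\qquad i=1,\dots,\lceil16J/\varepsilon\rceil, \tag{6}$$

that exist. If none exists, return $\mathcal Y$.

**Theorem 5 (Adaptive optimality).** *There is $\delta_0>0$, depending only on $\varepsilon$, with the following property. If $\delta\le\delta_0$, then for every $v$, every task with curve $m$, and every $N\ge(1+\varepsilon)N_{\rm area}$, Algorithm 1 with these parameters has success probability at least $0.9$.*

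### 5.3 Practical considerations

The algorithm needs $J$ checkpoints, which a sequential learner supplies in one run. It never uses the thresholds $\tau_t$ of Definition 1, so it is enough that suitable thresholds exist.

Theorem 5 assumes that the sizes of the $JH$ candidates can be evaluated. Sizes depend only on unlabeled inputs. If they are estimated to within $\sigma$, coverage is unaffected and the size guarantee becomes $v+2\sigma$.

## 6 Worked Examples

### 6.1 A learner that improves abruptly

Suppose $m_t=1$ for $t<t_0$ and $m_t=p<\alpha$ afterwards. The area and the rectangle coincide, and as $\delta\to0$,

$$N^\star=(1+o(1))\Big(t_0+\frac{\log(1/\delta)}{\mathrm{kl}(p\|\alpha)}\Big).$$

The costs of training and calibration add. To first order, no method improves on splitting for this curve.

### 6.2 Power-law learning curves

Suppose that the fully trained model beats the target by a margin $\gamma\in(0,\alpha]$, and that earlier models follow a power law:

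$$m_0=1,\qquad m_t=\min\big\{1,\ \alpha-\gamma+B\,(t^{-\beta}-N^{-\beta})_+\big\}.$$

With $N$ additional calibration examples, a margin of order $N^{-1/2}$ would suffice. One might hope that reusing the training data achieves the same order.

**Corollary 2 (Optimal margin).** *Fix $\alpha$, $v$, $B>0$, $\beta>0$ and $\delta\le1/4$. The infimum of the margins $\gamma$ for which $N^\star(m)\le N$ is*

$$\Theta\big(N^{-\min\{1/2,\ (1+\beta)/3\}}\big).$$

The hope is justified for $\beta\ge1/2$. For $\beta<1/2$, every valid procedure falls short of it by a polynomial factor in the worst case.

## 7 Conclusion

The area under the learning curve determines how many examples are needed to learn and certify a prediction set. A weighted mixture of conformalized checkpoints attains this bound. When only one model may be deployed, the largest rectangle under the curve takes its place, and splitting is optimal.

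**Limitations.** The lower bounds are minimax over tasks with a given curve. A particular task with more structure may allow a better procedure. Theorem 2 concerns models in the learner's class, and does not cover arbitrary deterministic predictors. The constant one is proved only as $\delta\to0$, and our estimates converge slowly. At fixed $\delta$ the area is determined up to a constant factor that we have not optimized. We report no experiments, and for moderate $\delta$ the overhead in $\rho$ may outweigh the gain over splitting.

**Future work.** The exact law at fixed $\delta$ remains open. So does the law for mixtures of a bounded number of models, which must lie between the rectangle and the area.

## A Proofs

We first establish four lemmas and then prove the theorems. For $0\le p\le\alpha$, define

$$\lambda(p)=\frac{\alpha-p}{\alpha(1-\alpha)},\qquad f_p(z)=1+\lambda(p)(\alpha-z),\quad z\in\{0,1\}.$$

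Thus $f_p$ is the density of $\mathrm{Ber}(p)$ with respect to $\mathrm{Ber}(\alpha)$.

**Lemma 1.** *Let $0\le p\le\alpha$.*

*(a) If $z\sim\mathrm{Ber}(p)$, then $\log f_p(z)$ has mean $\mathrm{kl}(p\|\alpha)$ and variance at most $2\,\mathrm{kl}(p\|\alpha)$. The variance is zero if $p=0$.*

*(b) $\dfrac{(\alpha-p)^2}{2\alpha(1-\alpha)}\le\mathrm{kl}(p\|\alpha)\le\dfrac{(\alpha-p)^2}{\alpha(1-\alpha)}$.*

*(c) If bits $e_1,\dots,e_n$ have average $\bar e$, then $\sum_i\log f_p(e_i)\le n\,\mathrm{kl}_+(\bar e\|\alpha)$.*

*(d) For $F\in\{A,R\}$ and $1\le N<M$, we have $F_N/N\le F_M/M\le\log2$ and $(M-N)g_N\le F_M$.*

*Proof.* (a) The mean and the case $p=0$ are immediate. For $p>0$, the variance is $p(1-p)\Delta^2$, where $\Delta$ is the difference between the log-odds of $\alpha$ and $p$. As a function of the log-odds of $q$, the divergence $\mathrm{kl}(p\|q)$ has value and derivative zero at $q=p$. Its second derivative is $q(1-q)\ge p(1-p)$ for $q\in[p,\alpha]$. Hence $\mathrm{kl}(p\|\alpha)\ge p(1-p)\Delta^2/2$.

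(b) The second derivative of $\mathrm{kl}(p\|\alpha)$ in $p$ is $1/(p(1-p))\ge1/(\alpha(1-\alpha))$, which gives the lower bound. The upper bound is the inequality $\mathrm{KL}\le\chi^2$.

(c) The Bernoulli likelihood over $p\in[0,\alpha]$ is maximized at $\min\{\bar e,\alpha\}$.

(d) Use that $g$ is nondecreasing, that $g_t\le\log\frac1{1-\alpha}\le\log2$, and that $(N-t)/N\le(M-t)/M$. ∎

### A.1 Betting on the learner

Fix a task. Let $e_t=\mathbf 1\{Y_{t+1}\notin C_t(X_{t+1})\}$ and $I=\{t<N:m_t<\alpha\}$, and put

$$W=\prod_{t\in I}f_{m_t}(e_t).$$

If $W\ge1/\delta$, the *betting procedure* returns the mixture of $(C_t)_{t\in I}$ with weights proportional to $\lambda(m_t)$. Otherwise it returns $\mathcal Y$.

**Lemma 2.** *The betting procedure is valid. For $\mathcal D\in\mathcal F$ and $y<A_N$, the probability that (5) holds and $\log W\ge y$ is at least $0.99-2A_N/(A_N-y)^2$.*

*Proof.* Let $\mathcal D$ be arbitrary and write $p_t=\mathrm{miss}(C_t)$. Given the past, $f_{m_t}(e_t)$ has mean $1+\lambda(m_t)(\alpha-p_t)\le e^{\lambda(m_t)(\alpha-p_t)}$. Therefore

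$$\mathbb E\Big[W\exp\Big(-\sum_{t\in I}\lambda(m_t)(\alpha-p_t)\Big)\Big]\le1.$$

If the output has miscoverage at least $\alpha$, then $W\ge1/\delta$ and the sum is nonpositive. By Markov's inequality, this has probability at most $\delta$.

Now let $\mathcal D\in\mathcal F$. Using auxiliary randomness, construct bits $\tilde e_t$, $t\in I$, that are $\mathrm{Ber}(m_t)$ given the past and satisfy $\tilde e_t\ge e_t$ whenever $p_t\le m_t$. These bits are independent. Since $f_{m_t}$ is decreasing, (5) implies $\log W\ge\sum_{t\in I}\log f_{m_t}(\tilde e_t)$. By Lemma 1(a), this sum has mean $A_N$ and variance at most $2A_N$. Chebyshev's inequality finishes the proof. ∎

### A.2 Two families of hard distributions

**Embedding.** Both families are built on a finite probability space $(\Omega,\mu)$. Put $w=v/(1-\alpha)\le1$, and partition $[0,w)$ into intervals, called cells, of lengths $w\mu(\omega)$. We identify a distribution on $\Omega$ with the distribution on $\mathcal Y=[0,1]$ that has the same cell probabilities and is uniform within cells. There are no covariates, so size does not depend on the distribution.

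A subset of $[0,w)$ with $\mu$-measure $1-\alpha$ has size $v$. Under $\mu$, which is uniform on $[0,w)$, every randomized predictor of size at most $v$ has miscoverage at least $\alpha$. Every valid procedure therefore satisfies

$$\mu^N\big(\mathrm{size}(Q)\le v\big)\le\delta. \tag{7}$$

Here and below, probabilities include the procedure's own randomness. We also use the following change of measure. If $\bar P\ll\bar P_0$, then for every event $E$ and every $y$,

$$\bar P(E)\le e^y\bar P_0(E)+\bar P\Big(\log\frac{d\bar P}{d\bar P_0}>y\Big). \tag{8}$$

**The planted tree.** Fix levels $\alpha=p_0>p_1>\dots>p_J\ge0$, times $0\le t_1<\dots<t_J\le N$, and $x>0$. Put

$$d_j=\mathrm{kl}(p_j\|\alpha),\qquad\Delta_j=d_j-d_{j-1},\qquad b_j=\lceil e^{t_j\Delta_j-3x}\rceil.$$

Take a rooted tree of depth $J$ in which every node at depth $j-1$ has $b_j$ children. An outcome assigns a bit $z_u$ to each node $u$. Under $\mu$, the root bit is $\mathrm{Ber}(\alpha)$. Independently, each node at depth $j$ copies its parent's bit with probability $(\alpha-p_{j-1})/(\alpha-p_j)$, and otherwise draws a fresh $\mathrm{Ber}(\alpha)$ bit. Every bit is then $\mathrm{Ber}(\alpha)$, so every set $C_u=\{z_u=0\}$ has size $v$.

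For $u$ at depth $j$, let $\phi_u=f_{p_j}(z_u)$. For a leaf $\ell$, let $\mathcal D_\ell$ have density $\phi_\ell$ with respect to $\mu$. Let $\bar P$ be the average of $\mathcal D_\ell^N$ over all leaves.

**Lemma 3.** *Let $G=N\max\{d_j:p_j>0\}$ and $\eta=(J+1)(4G/x^2+e^{-x})$. Let $u_0,\dots,u_J=\ell$ be the path from the root to a leaf $\ell$. Under $\mathcal D_\ell$:*

*(a) $\mathrm{miss}(C_{u_j})=p_j$ for every $j$.*

*(b) A rule that does not depend on $\ell$ recovers $u_j$ from the first $t_j$ examples, for all $j$ simultaneously, with probability at least $1-\eta$.*

*(c) With probability at least $1-\eta$,*

$$\log\frac{d\bar P}{d\mu^N}\le\sum_{j=1}^J(N-t_j)\Delta_j+(3J+2)x.$$

*Proof.* Condition, under $\mu$, on the bits outside the subtree rooted at $u_j$. The conditional mean of $\alpha-z_{u_j}$ is $\frac{\alpha-p_{j-1}}{\alpha-p_j}(\alpha-z_{u_{j-1}})$, so the conditional mean of $\phi_{u_j}$ is $\phi_{u_{j-1}}$. Iterating shows that, under $\mathcal D_\ell$ and for $j<J$, the bits outside the subtree rooted at $u_{j+1}$ have density $\phi_{u_j}$. This proves (a), the case $j=J$ being the definition. Since $\phi_{u_j}>0$ for $j<J$, it also gives

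$$\mathbb E_{\mathcal D_\ell}[\phi_u/\phi_{u_j}]=\mathbb E_\mu[\phi_u]=1\qquad\text{for $u$ outside the subtree rooted at }u_{j+1}. \tag{9}$$

Write $S_j(t)=\sum_{i\le t}\log\phi_{u_j}(Z_i)$. By (a), Lemma 1(a) and Chebyshev's inequality, for each $j$ and $t\le N$,

$$\mathbb P\big(|S_j(t)-td_j|>x\big)\le2G/x^2. \tag{10}$$

(b) Having found $u_{j-1}$, the rule chooses the child $u$ that maximizes

$$\Lambda_u=\prod_{i\le t_j}\frac{\phi_u(Z_i)}{\phi_{u_{j-1}}(Z_i)}.$$

By (10), the correct child has $\log\Lambda_{u_j}=S_j(t_j)-S_{j-1}(t_j)\ge t_j\Delta_j-2x$, except with probability $4G/x^2$. There are $b_j-1\le e^{t_j\Delta_j-3x}$ other children, and each has $\mathbb E\Lambda_u=1$ by (9). By Markov's inequality, the probability that any of them reaches $e^{t_j\Delta_j-2x}$ is at most $e^{-x}$. Sum these probabilities over $j$.

(c) Group the leaves by their last common ancestor with $\ell$. This gives

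$$\frac{d\bar P}{d\mu^N}=\sum_{j=0}^J\frac{e^{S_j(N)}}{b_1\cdots b_j}\,V_j,$$

where $V_J=1$ and, for $j<J$,

$$V_j=\frac1{b_{j+1}\cdots b_J}\sum_{\ell'}\prod_{i\le N}\frac{\phi_{\ell'}(Z_i)}{\phi_{u_j}(Z_i)}.$$

The sum runs over leaves that descend from $u_j$ but lie outside the subtree rooted at $u_{j+1}$. By (9), $\mathbb EV_j\le1$. Except with probability $\eta$, we thus have $\sum_jV_j\le e^x$ and $S_j(N)\le Nd_j+x$ for all $j$. On this event,

$$S_j(N)-\sum_{l\le j}\log b_l\le\sum_{l\le j}(N-t_l)\Delta_l+(3j+1)x.$$

The right side is largest at $j=J$, which proves (c). ∎

**Planted gaps.** Fix integers $k,s\ge1$ and reals $h,\nu>0$. Put $t_0=(N-k)_+$ and $n=s+\lfloor\nu e^{ht_0}\rfloor$. Under $\mu$ there are $n$ independent bits, each equal to zero with probability $e^{-h}$. For an $s$-subset $S$ of the bits, let $\mathcal D_S$ be $\mu$ conditioned on all bits in $S$ being zero. Let $\bar P$ be the average of $\mathcal D_S^N$ over $S$.

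**Lemma 4.** *(a) $\mathrm{KL}(\bar P\|\mu^N)\le s\log(1+se^{hk}/\nu)$.*

*(b) Under $\mathcal D_S$, the number $U$ of bits outside $S$ that vanish on all of the first $t_0$ examples is binomial with mean at most $\nu$. If $(s+U)h\le\log\frac1{1-\alpha}$, these examples determine a set of size $v$ with coverage $(1-\alpha)e^{sh}$.*

*Proof.* (a) Let $q=e^{-hN}$, and let $M$ count the bits that vanish on all $N$ examples. Then

$$\frac{d\bar P}{d\mu^N}=\frac{\binom Ms}{\binom ns q^s}=\prod_{l=0}^{s-1}\frac{M-l}{(n-l)q}.$$

Under $\bar P$ we have $\mathbb EM=s+(n-s)q$. Each factor therefore has mean at most

$$1+\frac{s}{(n-s+1)q}\le1+\frac{se^{hk}}\nu.$$

Apply Jensen's inequality to the logarithm of each factor.

(b) The law of $U$ is $\mathrm{Bin}(n-s,e^{-ht_0})$. Consider the event that all $s+U$ surviving bits vanish on a new example. It has probability $e^{-(s+U)h}$ under $\mu$ and $e^{-Uh}$ under $\mathcal D_S$. Keep the same fraction $(1-\alpha)e^{(s+U)h}\le1$ of every cell in this event. The resulting set has the stated size and coverage. ∎

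### A.3 Proofs of the main results

**Proof of Theorem 3(a) and the upper bounds in Theorems 1 and 2.** Suppose $\xi=A_N-L\ge5\sqrt L+25$. Then $\xi(\xi-25)\ge25L$, so $\xi^2\ge25A_N$. Lemma 2 with $y=L$ gives success probability at least $0.99-0.08>0.9$. This proves Theorem 3(a).

For single-model procedures, let $t$ attain the maximum in $R_N$, and freeze the learner at time $t$. The frozen learner obeys the curve that equals $1$ before $t$ and $m_t$ from then on, whose area is $R_N$. Its betting procedure returns either $C_t$ or $\mathcal Y$, and it succeeds with probability at least $0.9$ if $R_N\ge L+5\sqrt L+25$.

Split ICP does at least as well. Let $\bar e$ be the fraction of the last $N-t$ examples missed by $C_t$. If $W\ge1/\delta$, Lemma 1(c) gives $(N-t)\mathrm{kl}_+(\bar e\|\alpha)\ge L$. By (4), binomial calibration then uses $k\ge(N-t)\bar e$, so its set is contained in $C_t$.

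Finally, let $F\in\{A,R\}$ and let $N_F$ be the first index with $F_N\ge L$. By Lemma 1(d), $N_F\ge L/\log2$. For $L$ large in terms of $\varepsilon$, the integer $N=\lfloor(1+\varepsilon)N_F\rfloor$ is at least $(1+\varepsilon/2)N_F$. Lemma 1(d) then gives $F_N\ge(1+\varepsilon/2)L\ge L+5\sqrt L+25$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Take $F=A$ for Theorem 1 and $F=R$ for Theorem 2. Below, $o(1)$ refers to $L\to\infty$ at a rate that depends only on $\varepsilon$.

*Step 1: rounding the curve.* Let $1\le N\le(1-\varepsilon)N_F$ and $M=N_F-1$, so that $F_M<L$. For large $L$ we have $N\le(1-\varepsilon/2)M$. Lemma 1(d) yields

$$F_N\le(1-\varepsilon/2)L,\qquad Ng_N\le2L/\varepsilon.$$

Put $\kappa=\varepsilon L/(4N)$ and $g'_t=\min\{g_N,\kappa\lceil g_t/\kappa\rceil\}$ for $t\le N$. Then $g_t\le g'_t\le g_t+\kappa$. The sequence $g'$ takes $J\le\lceil8/\varepsilon^2\rceil$ positive values $d_1<\dots<d_J$. Let $t_j$ be the first time at which it equals $d_j$, and define $p_j\in[0,\alpha)$ by $\mathrm{kl}(p_j\|\alpha)=d_j$.

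Rounding increases $F_N$ by at most $N\kappa$. With $d_0=0$, we obtain

$$\sum_j(N-t_j)(d_j-d_{j-1})\le(1-\varepsilon/4)L\qquad\text{if }F=A, \tag{11}$$

$$(N-t_j)d_j\le(1-\varepsilon/4)L\ \text{ for all }j\qquad\text{if }F=R. \tag{12}$$

*Step 2: the task.* All trees use $x=L^{2/3}$. If $F=A$, take one tree of depth $J$ with parameters $(p_j,t_j)_{j\le J}$. If $F=R$, take $J$ trees of depth one, the $j$-th with parameters $(p_j,t_j)$. Take no such tree if $J=0$. In either case, add a final tree of depth one with level $0$ and time $N$.

In Lemma 3 the final tree has $G=0$, and the others have $G\le2L/\varepsilon$. Hence every tree has $\eta=o(1)$.

Let $\mu$ be the product of the trees' base measures. Let $\mathcal F$ consist of the product distributions obtained by planting one leaf in each tree. The score class contains $s_u(y)=y+2\cdot\mathbf 1\{y\notin C_u\}$ for every node $u$.

The learner uses the rule of Lemma 3(b):

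- At times $t<N$ with $g'_t=0$, it outputs the set of a root, whose miscoverage is $\alpha\le m_t$.
- At times $t<N$ with $g'_t=d_j$, it outputs the set of the node decoded at time $t_j$. When decoding is correct, its miscoverage is $p_j\le m_t$.
- At times $t\ge N$, it outputs the set of the decoded leaf of the final tree. When decoding is correct, its miscoverage is zero.

Thus (5) holds with probability $1-o(1)$, and for large $L$ this is a task with curve $m$. Let $\bar P$ be the average of $\mathcal D^N$ over $\mathcal F$, and let $E=\{\mathrm{size}(Q)\le v\}$. The success probability of a procedure is at most $\bar P(E)$.

*Step 3: arbitrary procedures.* Let $F=A$. The ratio $d\bar P/d\mu^N$ is the product of the trees' ratios. By Lemma 3(c) and (11), its logarithm is at most $(1-\varepsilon/4)L+(3J+7)x$ with $\bar P$-probability $1-o(1)$. By (7) and (8), every valid procedure has

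$$\bar P(E)\le\exp\big(-\varepsilon L/4+(3J+7)L^{2/3}\big)+o(1)=o(1).$$

*Step 4: single-model procedures.* Let $F=R$. For a tree $T$, let $E_T$ be the event that the output has size at most $v$ and uses a score $s_u$ with $u\in T$. On $E_T$, the output is contained in $C_u$ up to a Lebesgue-null set.

Let $\bar P_T$ be the mixture in which $T$ follows its base measure and all other trees are planted as before. Each component of $\bar P_T$ is an i.i.d. law under which every $C_u$ with $u\in T$ has miscoverage $\alpha$. Validity therefore gives $\bar P_T(E_T)\le\delta$.

The ratio $d\bar P/d\bar P_T$ is the likelihood ratio of $T$ alone. By Lemma 3(c), (12) and (8),

$$\bar P(E_T)\le\exp\big(-\varepsilon L/4+5L^{2/3}\big)+o(1).$$

Summing over the $J+1$ trees gives $\bar P(E)=o(1)$. In both cases the success probability is eventually below $\min\{\varepsilon,0.9\}$. ∎

**Proof of Corollary 1.** Monotonicity of $g$ gives $R_N\le A_N$, so $N_{\rm area}\le N_{\rm rect}$. Let $n=N_{\rm area}$ and $M=\lceil\frac e{e-1}n\rceil$. Then

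$$L\le\sum_{t<n}g_t\le R_M\sum_{t<n}\frac1{M-t}\le R_M\log\frac M{M-n}\le R_M,$$

so $N_{\rm rect}\le M$.

For sharpness, take any integer $M$ with $3L/M\le\log\frac1{1-\alpha}$. Choose the curve with $g_t=L/(M-t)$ for $t\le2M/3$ and $g_t=3L/M$ afterwards. Then $N_{\rm rect}=M$. On the other hand, $A_{\lfloor uM\rfloor}\to L\log\frac1{1-u}$ as $M\to\infty$ for each $u\le2/3$, so $N_{\rm area}/M\to1-1/e$. The stated limit follows because Theorems 1 and 2 are uniform in the curve. ∎

**Proof of Theorem 3(b).** Put $a=\log\frac1{1-\alpha}$. For $t\le\infty$, put $r_t=\log\frac{1-m_t}{1-\alpha}$ if $m_t<\alpha$, and $r_t=0$ otherwise. Coverage $(1-\alpha)e^{r_t}$ is enough at time $t$. Since $a\ge\alpha$ and $r_t\le(\alpha-m_t)_+/(1-\alpha)$, Lemma 1(b) gives

$$r_t^2/a\le4g_t,\qquad r_\infty/a\le2(1-m_\infty/\alpha). \tag{13}$$

*Step 1: two kinds of component.* We use Lemma 4 with two choices of parameters. The *cost* of a component is the divergence in Lemma 4(a), and the component *fails* if $(s+U)h>a$.

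A *weak component* has a window $k\ge1600/a$ and a target $r\in(0,a/4]$. Its parameters are $h=1/k$, $s=\lceil rk\rceil$ and $\nu=ak/4$. Since $s\le ak/2$, failure requires $U>ak/2$. By Chebyshev's inequality this has probability at most $4/(ak)$. Otherwise the component supplies coverage at least $(1-\alpha)e^r$. Its cost is at most

$$\frac{es^2}\nu\le22\Big(\frac{r^2k}a+\frac1{ak}\Big). \tag{14}$$

A *strong component* has a window $k$ and parameters $h=a$, $s=1$ and $\nu=1/200$. It fails with probability at most $1/200$, and otherwise supplies coverage one. Its cost is at most $\log(1+200e^{ak})\le ak+6$.

*Step 2: the last window.* Component $0$ has a window $k_0$ and serves all times $t\ge(N-k_0)_+$.

If $r_\infty\le a/4$, let it be weak, with target $r_\infty$ and $k_0=\lceil1600/r_\infty\rceil$. By (14), its cost is $O(r_\infty/a)$.

If $r_\infty>a/4$, let $k^*$ be the number of times $t<N$ with $r_t>a/4$. By (13), $ak^*\le64A_N$. Let component $0$ be strong, with $k_0=k^*+\lceil1600/a\rceil$. Its cost is $O(A_N+1)$, which in this case is $O(A_N+r_\infty/a)$.

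In both cases $ak_0\ge1600$ and $1/(ak_0)\le r_\infty/a$, and $r_t\le a/4$ for all $t\le N-k_0$.

*Step 3: earlier windows.* Put $k_i=2^ik_0$. For each $i\ge1$ with $k_{i-1}<N$ and $r_{N-k_{i-1}}>0$, add a weak component with window $k_i$ and target $r_{N-k_{i-1}}$. It serves the times $(N-k_i)_+\le t<N-k_{i-1}$.

At least $k_i/4$ times $t$ satisfy $k_{i-1}/2<N-t\le k_{i-1}$, and each has $g_t\ge g_{N-k_{i-1}}$. These ranges are disjoint, so $\sum_{i\ge1}k_i\,g_{N-k_{i-1}}\le4A_N$. By (13) and (14), the added components have total cost at most $22\big(16A_N+1/(ak_0)\big)$.

*Step 4: conclusion.* Take the product of all components, with independently chosen planted subsets. At each time, the learner outputs the set supplied by the component serving that time. At an unserved time, or if that component fails, it keeps a fraction $1-\alpha$ of every cell. This set has size $v$ and miscoverage $\alpha$, which suffices at unserved times because there $m_t\ge\alpha$. The score class consists of the indicators of the complements of the possible outputs.

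The probability that any component fails is at most $1/200+\sum_{i\ge0}4/(ak_i)\le0.01$. We have therefore constructed a task with curve $m$. Divergences add over components, so for a universal constant $C$,

$$\mathrm{KL}(\bar P\|\mu^N)\le C\big(A_N+1-m_\infty/\alpha\big).$$

Suppose that a valid procedure has success probability at least $1/2$. By (7) and data processing,

$$\mathrm{KL}(\bar P\|\mu^N)\ge\mathrm{kl}(\tfrac12\|\delta)=\tfrac12\log\frac1{4\delta(1-\delta)}\ge\frac L{10},$$

where the last step uses $\delta\le1/4$. This contradicts the hypothesis when $c<1/(10C)$. ∎

**Proof of Corollary 2.** Put $\zeta=B\beta N^{-1-\beta}$. For $1\le t\le N$ we have $B(t^{-\beta}-N^{-\beta})\ge\zeta(N-t)$. For $N/2\le t\le N$, the same quantity is at most $2^{1+\beta}\zeta(N-t)$. Let $\gamma_N=\max\{N^{-1/2},\zeta^{1/3}\}$, which has the claimed order.

At most $\min\{N,\gamma/\zeta\}$ terms of $A_N$ are positive. By Lemma 1(b),

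$$A_N\le\frac{\gamma^2\min\{N,\gamma/\zeta\}}{\alpha(1-\alpha)}.$$

If $\gamma\le c'\gamma_N$ for a small enough constant $c'$, this is at most $cL/2$. Also $1-m_\infty/\alpha=\gamma/\alpha\to0$. Theorem 3(b) then gives $N^\star>N$ for large $N$.

Conversely, let $\gamma=C'\gamma_N$ and $k=\lfloor\min\{N/2,\ \gamma/(2^{2+\beta}\zeta)\}\rfloor$, which tends to infinity. Then $m_{N-k}\le\alpha-\gamma/2$, so $A_N\ge k\gamma^2/2$ by Lemma 1(b). For a large enough constant $C'$ this exceeds $L+5\sqrt L+25$, and Theorem 3(a) applies. ∎

### A.4 Proofs for Algorithm 1

**Proof of Theorem 4.** Define

$$T_j=\max_{\hat\alpha\in\mathcal G}\ n\,\mathrm{kl}_+\big(\hat\alpha\,\|\,\mathrm{miss}(C_{j,\hat\alpha})\big).$$

Given the earlier blocks, $s_j$ is fixed. For $\hat\alpha\in\mathcal G$ and $y>0$, apply (4) at the value $p>\hat\alpha$ that solves $n\,\mathrm{kl}(\hat\alpha\|p)=y$. It shows that each term in the maximum reaches $y$ with conditional probability at most $e^{-y}$. By a union bound, $T_j$ is conditionally dominated by $\log H$ plus a standard exponential variable. Induction over the blocks gives $\mathbb P(\sum_jT_j\ge\rho)\le\delta$.

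Suppose $\sum_jT_j<\rho$, and take any feasible vector. For the blocks that it uses, write $p_j=\mathrm{miss}(C_{j,\hat\alpha_j})$. The function $p\mapsto\mathrm{kl}_+(\hat\alpha_j\|p)$ is convex and has derivative $\lambda(\hat\alpha_j)$ at $p=\alpha$. Summing over the used blocks,

$$\rho>n\sum_j\mathrm{kl}_+(\hat\alpha_j\|p_j)\ge n\sum_j\mathrm{kl}(\hat\alpha_j\|\alpha)+n\sum_j\lambda(\hat\alpha_j)(p_j-\alpha).$$

Feasibility forces the last sum to be negative. The mixture weights are proportional to $\lambda(\hat\alpha_j)$, so the mixture has miscoverage below $\alpha$. ∎

**Proof of Theorem 5.** For $L$ large in terms of $\varepsilon$,

$$(J-1)n\ge(1-1/J)N-J\ge(1+\varepsilon/2)N_{\rm area}.$$

Freeze the learner within each block. Its curve becomes $m_{n\lfloor t/n\rfloor}$. By Lemma 1(d), the area of this curve over the first $Jn$ examples is

$$n\sum_{j=0}^{J-1}g_{jn}\ge A_{(J-1)n}\ge(1+\varepsilon/2)L.$$

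Let $\bar e_j$ be the fraction of block $j$ missed by $C_{jn}$. Apply Lemma 2 with $y=(1+\varepsilon/4)L$, and then Lemma 1(c) to each block. With probability at least $0.99-48/(\varepsilon^2L)$, every $C_{jn}$ has size at most $v$ and

$$n\sum_j\mathrm{kl}_+(\bar e_j\|\alpha)\ge(1+\varepsilon/4)L.$$

On this event, let $\hat\alpha_j$ be the smallest grid point that is at least $\bar e_j$, or $\alpha$ if there is none. By (6),

$$n\,\mathrm{kl}(\hat\alpha_j\|\alpha)\ge\min\Big\{2L,\ n\,\mathrm{kl}_+(\bar e_j\|\alpha)-\frac{\varepsilon L}{8J}\Big\}.$$

The left sides are nonnegative, so their sum is at least $(1+\varepsilon/8)L$.

The gamma tail bound of Laurent and Massart (2000, Lemma 1) gives $\Gamma_J(\delta)\le L+\sqrt{2JL}+J$. Both $J$ and $H$ are bounded in terms of $\varepsilon$. Hence $\rho\le(1+\varepsilon/8)L$ for large $L$, and the vector $(\hat\alpha_j)$ is feasible.

In each used block, $C_{jn}$ misses $n\bar e_j\le\lfloor n\hat\alpha_j\rfloor$ examples. The conformal threshold is therefore at most $\tau_{jn}$, and $C_{j,\hat\alpha_j}\subseteq C_{jn}$. This feasible mixture has size at most $v$, and so does the smallest one, which the algorithm returns. ∎
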